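# Optimal Approximation of Candidate Generation and Promotion on General Diffusion Networks

Claude

*Autonomous unpublished manuscript*

An online content platform first selects a small candidate set and then divides its users' attention among the candidates. Guarantees for this candidate generation and promotion (CGP) problem are known for a homogeneous population. We determine its approximability for heterogeneous users, arbitrary networks and any diffusion model with monotone submodular adoption. Suppose that each user visit has at least two promotion slots. The optimal polynomial-time ratio is then $1-1/e$ if the candidate set is chosen once, and $1-e^{-(1-1/e)}$ if it is refreshed every period. If future contents and visits are unknown, the optimal ratio against the best plan in hindsight is $(e-1)/(2e-1)$. Each algorithm comes with a matching hardness result. The second slot is necessary: with one slot, even the ratio $0.629<1-1/e$ is NP-hard. The main tools are a contention rule that needs only first moments and a linearization that tolerates arbitrarily correlated contention.

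Key words: Content promotion, Network diffusion, Submodular welfare, Hardness of approximation

## 1. Introduction

A content platform earns adoptions directly, by showing a content to a user, and indirectly, when that user passes it on. Two resources limit what it can do. Only $K$ contents from a large corpus can be candidates at a time, and each user sees only a few promoted contents per visit.

Lin et al. (2021) formulated this as the CGP problem. For a homogeneous population, they proved that the optimal promotion reward is submodular in the candidate set, so that greedy selection achieves $1-1/e$. They left open the cases of multiple user types and multiple periods. Their online guarantee compares each decision with the best myopic one, since they regard the optimum over the whole horizon as intractable under arbitrary uploads.

Three questions follow. Does $1-1/e$ survive when it matters *who* sees a content? How well can a platform plan over a horizon? How much does it lose by not knowing the future?

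The first question has no obvious answer. With heterogeneous users, candidate generation contains maximum coverage, and promotion contains submodular welfare maximization. Each stage alone is hard to approximate beyond $1-1/e$, so one expects the losses to accumulate. We show that they accumulate if users have one slot, and do not accumulate at all if users have two or more.

### 1.1. Contribution and organization

Throughout, $\rho=1-1/e$. Ratios are stated here up to an arbitrarily small $\epsilon$.

- **An optimal algorithm for the static problem.** With at least two slots per visit, we obtain the optimal ratio $\rho\approx0.632$ for arbitrary monotone submodular adoption functions, using only value queries (Theorem 2). Thus, in submodular welfare maximization with at least two copies of each item, a cap on the number of winners costs nothing in approximability.
- **A separation between one slot and two.** With one slot, the ratio $0.629$ is NP-hard (Theorem 1), while our algorithm achieves $1/2$.
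- **Exact thresholds over the horizon.** With at least two slots and a candidate set refreshed every period, the optimal ratio is $1-e^{-\rho}\approx0.469$ offline (Theorem 3) and $\rho/(1+\rho)\approx0.387$ online (Theorem 4). Without a candidate limit these thresholds are $\rho$ and $1/2$, so the results give the exact price of candidate generation.

Section 2 discusses earlier work and Section 3 describes the diffusion model. Sections 4 and 5 treat the static and multi-period problems, and Section 6 concludes. The hardness proofs are in the appendices.

## 2. Literature Review

Three lines of research are relevant: content promotion, submodular maximization, and hardness of allocation.

### 2.1. Content promotion with diffusion

Lin et al. (2021) build their online diffusion model (ODM) on Bass (1969). The journal version (Lin et al. 2024) revises the model and again obtains $1-1/e$ from submodularity in the candidate set. That property fails for heterogeneous users (Section 4.1).

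On explicit networks, Kempe et al. (2003) study a single content. Datta et al. (2010), Du et al. (2017) and Lakhotia and Kempe (2019) allow several contents and limit each user's attention, but do not limit the number of promoted contents. We know of no earlier tight guarantee under both limits.

### 2.2. Submodular maximization

The ratio $\rho$ is classical in two special cases of the static problem. For additive rewards and one slot, it is facility location (Cornuéjols et al. 1977). Without a candidate limit, it is submodular welfare (Vondrák 2008, Calinescu et al. 2011). Contention resolution (Feige and Vondrák 2010, Chekuri et al. 2014) can combine constraints, but ordinarily multiplies the loss from optimization by a loss from rounding.

Our Lemma 2 builds on the non-oblivious method of Filmus and Ward (2014) and its gradient form (Zhang et al. 2022, Pedramfar and Aggarwal 2024). It also uses exponential inclusion probabilities, as in Feldman et al. (2011). The new step is to give each user a separate random multiplier, set by the competition for that user's slots. Optimization and rounding then share a single loss.

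Passing from a one-period ratio $\alpha$ to $1-e^{-\alpha}$ or $\alpha/(1+\alpha)$ uses known greedy arguments (Fisher et al. 1978, Goundan and Schulz 2007, Calinescu et al. 2011). Our contributions there are the value $\alpha=\rho$ and the optimality of both resulting ratios.

### 2.3. Hardness of allocation

Our reductions start from Feige (1998). Khot et al. (2008) proved that $\rho$ is optimal for submodular welfare, and Kapralov et al. (2013) proved that $1/2$ is optimal online. We borrow the cyclic shifts and random departures of the latter paper. Our one-slot reduction adapts the partition systems of Feige (1998) and Barman et al. (2021).

## 3. Network Diffusion Model

### 3.1. Adoption functions

Let $\mathcal V$ be the corpus and $n=|\mathcal V|$. A *session* is a visit by one user in one period. The session set is $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_T$, partitioned by period. Session $u$ can show at most $L_u\ge1$ distinct contents.

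Let $f_v(S)$ be the expected number of additional adoptions of content $v$, direct or through later diffusion, when it is shown in the sessions $S$. Sessions before the upload of $v$ do not affect $f_v$. For any set function, write $f(A\mid B)=f(A\cup B)-f(B)$.

ASSUMPTION 1. *Each $f_v$ is monotone and submodular, satisfies $f_v(\emptyset)=0$, and is given by a value oracle.*

### 3.2. Examples

*One-period ODM with heterogeneous users.* Fix a content. A non-adopter $u$ who is shown it clicks with probability $p_u$. Let $I_u$ indicate a click. A non-adopter who does not click imitates with probability $b_u+\sum_{u'}q_{u'u}I_{u'}$, where $b_u+\sum_{u'}q_{u'u}\le1$.

Equivalently, $u$ picks in advance at most one source: the past adopters with probability $b_u$, or user $u'$ with probability $q_{u'u}$. Given the picks and the click coins, additional adoption is a coverage function of $S$. Its expectation is therefore monotone and submodular.

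In the notation of Lin et al. (2021), the choice $p_u=p$, $q_{u'u}=q/m$, $b_u=q\tilde A/m$ and $|S|=mx$ gives their equations (1)–(2). They pool slots across the population, whereas we impose the limit on each session.

*Cascades with time decay.* Let an adopter $u'$ convert $u$ with probability $q_{u'u}\gamma^j$ at lag $j$, independently across links and lags. Given the click coins and the first successful lag on each link, adoption by any deadline is again a coverage function.

Independent cascades, linear thresholds and all submodular threshold models also qualify (Kempe et al. 2003, Mossel and Roch 2010). The network may differ across contents.

## 4. Static Optimization

### 4.1. The static CGP problem

Suppose that one candidate set serves all sessions, and let $K\ge1$. The problem is

$$
\begin{aligned}
\underset{V,\,(S_v)}{\text{maximize}}\quad&\sum_{v\in V}f_v(S_v)\\
\text{subject to}\quad&|V|\le K,\\
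&|\{v\in V:u\in S_v\}|\le L_u,\quad\forall u\in\mathcal U.
\end{aligned}\tag{1}
$$

Let OPT be its value, and let $U(V)$ be the best reward for a given $V$.

The function $U$ need not be submodular. Take three one-slot sessions. For content $0$, sessions $1,2,3$ reach the audiences $\{a,b\},\{a\},\{b\}$. Content $i\in\{1,2,3\}$ earns one unit from session $i$ only. Then
$$U(\{0,1\})=U(\{0,1,2\})=U(\{0,1,3\})=3,\qquad U(\{0,1,2,3\})=4.$$
The same happens with two slots once we add a content that values every session highly.

THEOREM 1. *(i) For every fixed $L\ge1$ and $\epsilon>0$, it is NP-hard to approximate (1) within $\rho+\epsilon$ when all $L_u=L$.*

*(ii) When all $L_u=1$, it is NP-hard to approximate (1) within $0.629$.*

Part (i) is essentially known, and part (ii) is new. Both are proved in Appendix A. All our hardness results hold for deterministic one-hop diffusion.

### 4.2. A contention rule for fractional solutions

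Fix $0<\epsilon<1/4$. Let $\mathcal Y$ be the polytope of pairs $(\boldsymbol y,\boldsymbol z)$ satisfying

$$
\frac\epsilon n\le y_v\le1,\qquad \sum_v y_v\le K,\qquad 0\le z_{vu}\le y_v,\qquad \sum_v z_{vu}\le L_u .
$$

Here $y_v$ is the probability of selecting $v$. We call $r_{vu}=z_{vu}/y_v\in[0,1]$ the *request* of $v$ for session $u$.

We use dependent rounding (Srinivasan 2001, Gandhi et al. 2006). Given $\boldsymbol a\in[0,1]^n$ with sum at most an integer $C$, it efficiently samples a set $X$ with $|X|\le C$ such that $\mathbb P(i\in X)=a_i$ and $\mathbb P(i,j\in X)\le a_ia_j$ for $i\ne j$.

Draw $V$ from $\boldsymbol y$ in this way. For $v\in V$, let $Z_{vu}=\sum_{w\in V\setminus\{v\}}r_{wu}$ be the total competing request. Define

$$
\bar\theta_{vu}=\begin{cases}L_u/Z_{vu},&L_u\ge2,\\[2pt] r_{vu}^{-1}\ln(1+r_{vu}/Z_{vu}),&L_u=1.\end{cases}
$$

We set $\bar\theta_{vu}=\infty$ if $Z_{vu}=0$, and read the second line as $1/Z_{vu}$ if $r_{vu}=0$. The *multiplier* and the *promotion probability* are

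$$
\theta_{vu}=\min\{\bar\theta_{vu},\ln(1/\epsilon)\},\qquad x_{vu}=1-e^{-r_{vu}\theta_{vu}}.\tag{2}
$$

A content facing little competition may receive more than it requested. This compensates it for the outcomes in which it is crowded out.

Let $\alpha=\rho$ if every $L_u\ge2$, and $\alpha=1/2$ otherwise.

LEMMA 1. *For every $(\boldsymbol y,\boldsymbol z)\in\mathcal Y$ and every session $u$:*

*(i) $\sum_{v\in V}x_{vu}\le L_u$ for every realization of $V$.*

*(ii) $\mathbb E[1-e^{-\theta_{vu}}\mid v\in V]\ge\alpha-\epsilon$ for every $v$.*

Proof of Lemma 1: We drop the index $u$.

Proof of (i): Let $Z=\sum_{v\in V}r_v$. If $Z=0$, all $x_v$ vanish. Otherwise it suffices to show $x_v\le Lr_v/Z$. This is trivial if $Z_v=0$, and follows directly from (2) if $L=1$.

Now let $L\ge2$ and $Z_v>0$. The function $(2+a)e^{-a}+a-2$ vanishes at $0$ and is nondecreasing, so $1-e^{-a}\le2a/(2+a)$ for $a\ge0$. Taking $a=Lr_v/Z_v$ gives
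$$
x_v\le\frac{Lr_v}{Z_v+Lr_v/2}\le\frac{Lr_v}{Z}.
$$
The last step is where the second slot is used.

Proof of (ii): Negative correlation gives $\mathbb E[Z_v\mid v\in V]\le\sum_wy_wr_w\le L$. Also $e^{-\theta_v}\le e^{-\bar\theta_v}+\epsilon$.

If $L\ge2$, the inequality $ae^{-a}\le1/e$ gives
$$e^{-\bar\theta_v}\le \frac{Z_v}{eL},$$
whose conditional expectation is at most $1/e$.

If $L=1$, Bernoulli's inequality and $r_v\le 1$ give $e^{\bar\theta_v}\ge1+1/Z_v$. Hence $e^{-\bar\theta_v}\le Z_v/(1+Z_v)$, whose conditional expectation is at most $1/2$ by concavity. □

### 4.3. Linearization and algorithm

The multipliers of different sessions depend on the same $V$ and may be strongly correlated. The next lemma gives a bound that is additive over sessions, so this correlation does no harm.

Fix one content and drop its index. Given nonnegative vectors $\boldsymbol r,\boldsymbol\theta$ and a number $s\ge0$, let $R(s)$ contain each session $u$ independently with probability $1-e^{-r_u(\theta_u-s)^+}$. Define
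$$
b=\int_0^\infty e^{-s}\,\mathbb E f(R(s))\,ds,\qquad g_u=\int_0^{\theta_u}e^{-s}\,\mathbb E f(u\mid R(s))\,ds .
$$
For $O=\{u_1,\dots,u_k\}$, put $c_{u_i}=f(u_i\mid\{u_1,\dots,u_{i-1}\})$. These weights are nonnegative, sum to $f(O)$, and do not depend on $\boldsymbol r$ or $\boldsymbol\theta$.

LEMMA 2. *(i) $b+\sum_ur_ug_u=\mathbb Ef(R(0))$.*

*(ii) $b+\sum_{u\in O}g_u\ge\sum_{u\in O}c_u(1-e^{-\theta_u})$ for every $O\subseteq\mathcal U$.*

Proof of Lemma 2: Let $h(s)=\mathbb Ef(R(s))$, which is bounded, continuous and piecewise smooth. For $s<\theta_u$, the inclusion probability of $u$ has derivative $-r_u\mathbb P(u\notin R(s))$. Hence, outside finitely many points,
$$h'(s)=-\sum_{u:\theta_u>s}r_u\,\mathbb Ef(u\mid R(s)).$$
Part (i) is now the identity $h(0)=\int_0^\infty e^{-s}(h(s)-h'(s))\,ds$.

For (ii), let $O_s=\{u\in O:\theta_u>s\}$. Submodularity and monotonicity give, for every set $R$,
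$$
f(R)+\sum_{u\in O_s}f(u\mid R)\ge f(O_s)\ge\sum_{u\in O_s}c_u .
$$
Take $R=R(s)$, take expectations, and integrate against $e^{-s}$. □

Thus one affine function equals the realized reward at $\boldsymbol r$ and certifies a share of $f(O)$ at the indicator of $O$. We feed unbiased estimates of its coefficients to online gradient ascent (Zinkevich 2003).

Let $F=\max_vf_v(\mathcal U)$, which we may assume positive. Showing one content everywhere is feasible, so $F\le\mathrm{OPT}$. Set
$$d=n(|\mathcal U|+1),\qquad N=\lceil(dn/\epsilon^2)^2\rceil,\qquad \eta=\frac{\epsilon}{nF\sqrt N}.$$

**Algorithm 1** (Static CGP). Start from $y_v=\epsilon/n$ and $\boldsymbol z=\boldsymbol0$. Repeat the following steps $N$ times and return the best solution found.

1. Draw $V$ from $\boldsymbol y$ by dependent rounding, and compute (2).
2. Independently for each session $u$, apply dependent rounding to $(x_{vu})_{v\in V}$ to choose the contents shown there. Record the solution $(V,(S_v))$.
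3. Draw $s\sim\mathrm{Exp}(1)$. For each $v\in V$, draw $R_v$ from the distribution $R(s)$ defined by $(\boldsymbol r_v,\boldsymbol\theta_v)$, and set
$$G_v=\frac{f_v(R_v)}{y_v},\qquad G_{vu}=\frac{\mathbb 1\{\theta_{vu}>s\}\,f_v(u\mid R_v)}{y_v}.$$
For $v\notin V$, set these entries to zero.
4. Add $\eta G_v$ to $y_v$ and $\eta G_{vu}$ to $z_{vu}$, and take the Euclidean projection onto $\mathcal Y$.

Each projection is an explicit convex quadratic program. As is customary, we treat arithmetic and sampling as exact.

THEOREM 2. *Algorithm 1 runs in time polynomial in $n$, $|\mathcal U|$ and $1/\epsilon$, and always returns a feasible solution of (1). If every $L_u\ge2$, its expected reward is at least $(1-1/e-3\epsilon)\mathrm{OPT}$. For arbitrary $L_u\ge1$, it is at least $(1/2-3\epsilon)\mathrm{OPT}$.*

Proof of Theorem 2: Feasibility follows from Lemma 1(i). Let $\boldsymbol w_i=(\boldsymbol y,\boldsymbol z)$, $\boldsymbol G_i$ and $W_i$ be the point, update vector and recorded reward in iteration $i$. Let $\mathbb E_i$ denote expectation given the earlier iterations.

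Given $V$, the set $S_v$ has the distribution $R(0)$. Since $z_{vu}=y_vr_{vu}$, Lemma 2(i) yields
$$
\mathbb E_i\langle\boldsymbol G_i,\boldsymbol w_i\rangle=\mathbb E_iW_i.\tag{3}
$$

Let $(V^*,(O_v))$ be optimal, with indicator vector $\boldsymbol w^*$. Dividing by $y_v=\mathbb P(v\in V)$ amounts to conditioning on $v\in V$. Lemmas 2(ii) and 1(ii) therefore give
$$
\begin{aligned}
\mathbb E_i\langle\boldsymbol G_i,\boldsymbol w^*\rangle
&=\sum_{v\in V^*}\mathbb E_i\Big[b_v+\sum_{u\in O_v}g_{vu}\,\Big|\,v\in V\Big]\\
&\ge\sum_{v\in V^*}\sum_{u\in O_v}c_{vu}\,\mathbb E_i[1-e^{-\theta_{vu}}\mid v\in V]\ \ge\ (\alpha-\epsilon)\mathrm{OPT}.
\end{aligned}\tag{4}
$$

The point $\boldsymbol w^\circ=(1-\epsilon)\boldsymbol w^*+\boldsymbol w_1$ lies in $\mathcal Y$. Projection does not increase the distance to it, so
$$
\|\boldsymbol w_{i+1}-\boldsymbol w^\circ\|^2\le\|\boldsymbol w_i-\boldsymbol w^\circ\|^2-2\eta\langle\boldsymbol G_i,\boldsymbol w^\circ-\boldsymbol w_i\rangle+\eta^2\|\boldsymbol G_i\|^2 .
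$$
We have $\mathcal Y\subseteq[0,1]^d$, and every entry of $\boldsymbol G_i$ lies in $[0,nF/\epsilon]$. Summing over $i$ gives, on every sample path,
$$
\frac1N\sum_{i=1}^N\langle\boldsymbol G_i,\boldsymbol w^\circ-\boldsymbol w_i\rangle\le\frac d{2\eta N}+\frac{\eta dn^2F^2}{2\epsilon^2}=\frac{dnF}{\epsilon\sqrt N}\le\epsilon\,\mathrm{OPT}.
$$
Since $\boldsymbol G_i\ge\boldsymbol 0$, we also have $\langle\boldsymbol G_i,\boldsymbol w^\circ\rangle\ge(1-\epsilon)\langle\boldsymbol G_i,\boldsymbol w^*\rangle$. Taking expectations and using (3) and (4),
$$
\mathbb E\max_iW_i\ge\big[(1-\epsilon)(\alpha-\epsilon)-\epsilon\big]\mathrm{OPT}\ge(\alpha-3\epsilon)\mathrm{OPT}.\qquad\square
$$

## 5. Multi-Period Optimization

The platform now selects a new set of at most $K$ candidates in each period. A *period plan* $P_t\subseteq\mathcal V\times\mathcal U_t$ lists the exposures in period $t$. It must use at most $K$ contents and respect the slot limits.

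For a set $P$ of exposures, let $f(P)=\sum_vf_v(\{u:(v,u)\in P\})$. This function is monotone and submodular. Let $(P_t^*)_{t\le T}$ maximize $f(\bigcup_tP_t)$, and let OPT now denote this maximum. The benchmark knows all future contents and sessions, but not the random outcomes of diffusion.

For every set $R$ of exposures, maximizing $f(P_t\mid R)$ over period plans is an instance of (1). Moreover,
$$
\sum_tf(P_t^*\mid R)\ge\mathrm{OPT}-f(R).\tag{5}
$$
Below we write $\alpha'=\rho-3\epsilon$, and rescale $\epsilon$ at the end of each proof.

### 5.1. Offline CGP problem

THEOREM 3. *Let $\epsilon>0$. If every $L_u\ge2$, a randomized polynomial-time algorithm earns at least $(1-e^{-\rho}-\epsilon)\mathrm{OPT}$ in expectation. For every fixed $L$, the ratio $1-e^{-\rho}+\epsilon$ is NP-hard when all $L_u=L$.*

Proof of Theorem 3: Hardness is proved in Appendix B. The algorithm is continuous greedy over period plans.

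It runs $I=\lceil T/\epsilon\rceil$ rounds, and round $i$ produces a plan $P_t^i$ for each $t$. Let $R^i$ be the union of a random subfamily of $\{P_t^j:t\le T,\ j\le i\}$, in which each index $(t,j)$ is included independently with probability $1/I$. Let $\Phi_i$ be the mean of $f(R^i)$ given these plans.

In round $i$, average $f(\cdot\mid R)$ over $\lceil n|\mathcal U|T^2/\epsilon^2\rceil$ independent samples $R$ of $R^{i-1}$. The average is still a sum of functions satisfying Assumption 1. Apply Algorithm 1 to it in each period to obtain $P_t^i$.

There are at most $2^{n|\mathcal U|}$ period plans, each with marginal value in $[0,\mathrm{OPT}]$. By Hoeffding's lemma, the largest estimation error has expectation at most $\epsilon\,\mathrm{OPT}/T$. Theorem 2 and (5) then give, conditionally on earlier rounds,
$$
\sum_t\mathbb Ef(P_t^i\mid R^{i-1})\ge\alpha'(\mathrm{OPT}-\Phi_{i-1})-2\epsilon\,\mathrm{OPT}.
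$$
With probability at least $(1-\epsilon)/I$, the index $(t,i)$ is the only one from round $i$ included in $R^i$. These events are disjoint across $t$, so
$$
\mathbb E[\mathrm{OPT}-\Phi_i]\le\Big(1-\frac{(1-\epsilon)\alpha'}I\Big)\mathbb E[\mathrm{OPT}-\Phi_{i-1}]+\frac{2\epsilon}I\mathrm{OPT}.
$$
Consequently $\mathbb E\Phi_I\ge(1-e^{-(1-\epsilon)\alpha'}-2\epsilon)\mathrm{OPT}$.

Finally, independently for each $t$, output one of $P_t^1,\dots,P_t^I$ uniformly at random. Given the exposures $Q$ of the other periods, this choice adds $I^{-1}\sum_jf(P_t^j\mid Q)$ in expectation. By subadditivity, independent inclusion adds no more. Switching from independent inclusion to uniform choice one period at a time shows that the output earns at least $\mathbb E\Phi_I$. □

### 5.2. Online CGP problem

The instance is now fixed in advance but revealed gradually. In period $t$, the platform knows the contents and sessions seen so far, and can query $f_v$ only on subsets of those sessions. It must then commit to $P_t$. It knows neither the future uploads nor how later sessions will respond to existing contents.

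Our policy applies Algorithm 1 to $f(\cdot\mid P_{<t})$, where $P_{<t}=P_1\cup\dots\cup P_{t-1}$. It thus credits each exposure with all the later diffusion that it adds.

THEOREM 4. *Let $\epsilon>0$. If every $L_u\ge2$, this policy earns at least $\big(\frac{e-1}{2e-1}-\epsilon\big)\mathrm{OPT}$ in expectation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time online policy achieves $\frac{e-1}{2e-1}+\epsilon$, even if all $L_u$ equal any fixed $L$.*

Proof of Theorem 4: Hardness is proved in Appendix B. Let $P=\bigcup_tP_t$. Theorem 2, submodularity and (5) give
$$
\mathbb Ef(P)=\sum_t\mathbb Ef(P_t\mid P_{<t})\ge\alpha'\sum_t\mathbb Ef(P_t^*\mid P_{<t})\ge\alpha'\sum_t\mathbb Ef(P_t^*\mid P)\ge\alpha'\big(\mathrm{OPT}-\mathbb Ef(P)\big).
$$
Hence $\mathbb Ef(P)\ge\frac{\alpha'}{1+\alpha'}\mathrm{OPT}$, and $\frac\rho{1+\rho}=\frac{e-1}{2e-1}$. □

## 6. Conclusion

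With two or more slots per session, we have determined the optimal ratios for static, multi-period and online CGP under general submodular diffusion. A candidate limit leaves the optimal ratio unchanged when the set is chosen once. It lowers the ratio when the set is refreshed, or when sessions have a single slot.

Several questions remain. First, the static one-slot threshold lies between $1/2$ and $0.629$, and we have not determined it. Second, Algorithm 1 has a large polynomial running time, and a practical version would be valuable. Third, we take the adoption functions as given. Learning them, and competing with policies that react to realized cascades, are natural next steps.

## Appendix A: Proofs in Section 4

Every function below is a weighted coverage function whose weights have a polynomial common denominator. To realize it by one-hop diffusion, assign each session its own user. Replace each element by a number of followers proportional to its weight, who adopt whenever a covering session is shown the content. With enough followers, the adoptions of the exposed users themselves are negligible.

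We use two known results.

FACT 1 (Feige 1998, as stated by Kapralov et al. 2013, Section 2). *For fixed $c_0,\delta>0$ there is a constant $D$ such that, given sets $A_{j,a}\subseteq\Omega$ for $j\in[k]$ and $a\in\mathbb Z_D$, it is NP-hard to distinguish the following cases.*

- *YES: $\bigcup_jA_{j,\pi(j)}=\Omega$ for some map $\pi$.*
- *NO: any $\ell\le c_0k$ of the sets cover at most a fraction $1-(1-1/k)^\ell+\delta$ of $\Omega$.*

Take $c_0=\ln(1/\epsilon)$ and $\delta=\epsilon/2$. We may assume that $k$ is large, since bounded $k$ can be handled by enumeration. In the NO case, for every $\ell\ge0$, any $\ell$ sets (with repetition allowed) then cover at most a fraction $1-e^{-\ell/k}+\epsilon$.

FACT 2 (Label cover, as stated by Barman et al. 2021, Proposition 3.2). *For fixed $h\ge2$ and $\delta>0$ there is a constant $Q$ for which the following is NP-hard. Given a regular $h$-uniform hypergraph $(X,E)$, a label set $\Lambda$, and maps $\pi_{e,x}:\Lambda\to[Q]$ for $x\in e\in E$, distinguish the following cases.*

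- *YES: under some labeling of $X$, in every edge all labels have the same image.*
- *NO: under every labeling, at most a fraction $\delta$ of the edges contain two vertices whose labels have the same image.*

**Clusters.** Let $\mu$ be the uniform measure on $\Omega$. A *cluster* consists of $kD$ sessions indexed by $(j,a)$. For a subset $S$ of a cluster and a *type* $d\in\mathbb Z_D$, define
$$B_d(S)=\bigcup_{(j,a)\in S}A_{j,a+d}.$$
In the YES case, the sets $S^d=\{(j,\pi(j)-d):j\in[k]\}$ partition the cluster, and $B_d(S^d)=\Omega$. In the NO case,
$$
\mu(B_d(S))\le1-e^{-|S|/k}+\epsilon.\tag{6}
$$
Suppose that at most $DL$ contents, of types $d_v$, share a cluster with $L$ slots per session. Then $\sum_v|S_v|\le kDL$. Padding to $DL$ terms with empty sets and applying Jensen's inequality to (6) gives, in the NO case,
$$
\sum_v\mu(B_{d_v}(S_v))\le DL(\rho+\epsilon).\tag{7}
$$

Proof of Theorem 1(i): Use one cluster, $K=DL$, and $L$ contents of each type $d$, with reward $\mu(B_d(S))$. The optimum is $DL$ in the YES case and at most $DL(\rho+\epsilon)$ in the NO case. □

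Proof of Theorem 1(ii): Fix a small $\epsilon$, which determines $D$. Then choose a large $h\ge D$, and use $\delta=\epsilon^3/h^2$ in Fact 2. Apply both reductions to the same SAT formula, so that both instances are YES or both are NO.

*Construction.* The contents are the pairs $(x,\lambda)\in X\times\Lambda$, and $K=|X|$. A *drawing* on an edge assigns roles to its vertices as follows.

- With probability $0.9$, one uniformly random vertex is *broad*.
- With probability $0.1$, a uniformly random ordered list of $D$ distinct vertices is *niche*, with one vertex of each type $d$.

The other vertices have no role.

For every edge $e$ and every outcome $\omega=(\omega_1,\dots,\omega_Q)$ of $Q$ independent drawings, create a cluster of one-slot sessions with weight $\mathbb P(\omega)/|E|$. The number of clusters per edge is constant. In this cluster, a content $(x,\lambda)$ with $x\in e$ takes the role of $x$ in drawing number $\pi_{e,x}(\lambda)$.

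From a subset $S$ of the cluster, a broad content earns $|S|/(kD)$, and a niche content of type $d$ earns $1.6\,\mu(B_d(S))/D$. Other contents earn nothing. Each $f_v$ is the weighted sum of its earnings over clusters.

*YES case.* Select the contents given by the satisfying labeling. On each edge they all use the same drawing. Hence each cluster has either one broad content, which earns $1$, or one niche content of each type, which together earn $1.6$. The reward is $0.9+0.16=1.06$.

*NO case: one cluster.* Fix a feasible solution. Suppose that $\sigma D$ selected contents are niche in a given cluster and together receive a fraction $\phi$ of its sessions. The tangent inequality
$$1.6(1-e^{-a})\le a+0.6-\ln1.6\le a+0.13$$
holds for all $a\ge0$. If $\sigma>0$, then by (6) and concavity the niche contents earn at most
$$1.6\sigma(1-e^{-\phi/\sigma}+\epsilon)\le\phi+(0.13+1.6\epsilon)\sigma.$$
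The final bound also holds if $\sigma=0$. Broad contents earn at most $1-\phi$.

Let $\mathcal E$ be the event that no selected content is broad. On $\mathcal E$, the total is also at most $1.6\sigma$. The cluster therefore yields at most
$$
1+(0.13+1.6\epsilon)\sigma-\mathbb 1_{\mathcal E}\,(1-1.47\sigma)^+.\tag{8}
$$

*NO case: collisions.* Let $h\xi_e$ be the number of selected contents $(x,\lambda)$ with $x\in e$. By regularity, the average of $\xi_e$ over edges is at most $1$. Each such content is niche with probability $0.1D/h$, so $\mathbb E_\omega\sigma=0.1\xi_e$.

Call an edge *colliding* if two selected contents at distinct vertices of it have the same image. Label each vertex uniformly from its selected labels, or arbitrarily if it has none. A colliding edge with $\xi_e\le1/\epsilon$ then has two equal images with probability at least $(\epsilon/h)^2$. By Fact 2, such edges form a fraction at most $\epsilon$. By Markov's inequality, so do the edges with $\xi_e>1/\epsilon$. Thus at most a fraction $2\epsilon$ of the edges collide.

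*NO case: averaging.* Put $\kappa=1-0.9/h$. On a non-colliding edge, each drawing is used by at most one vertex. Hence $\mathcal E$ is the intersection of at most $h\xi_e$ independent events of probability $\kappa$, one per used drawing. Given $\mathcal E$, each selected content on the edge is niche with probability $0.1D/(h\kappa)$. Therefore
$$
\mathbb P(\mathcal E)\ge\kappa^{h\xi_e}\ge \exp(-0.9\xi_e/\kappa),\qquad\mathbb E[\sigma\mid\mathcal E]=0.1\xi_e/\kappa .
$$
By Jensen's inequality, the term subtracted in (8) has mean at least $\Gamma(\xi_e/\kappa)$, where
$$\Gamma(a)=e^{-0.9a}(1-0.147a)^+.$$
On $a\ge0$, the function $\Gamma$ is a product of nonnegative, nonincreasing convex functions. It is thus convex, nonincreasing and at most $1$. Averaging (8) over all clusters bounds the reward by
$$
1.013+0.16\epsilon-\Gamma(1/\kappa)+2\epsilon .
$$
As $\epsilon\to0$ and $h\to\infty$, this tends to $1.013-0.853e^{-0.9}<0.6663$. Since $0.629\times1.06>0.6667$, a $0.629$-approximation would distinguish the two cases. □

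## Appendix B: Proofs in Section 5

Proof of Theorem 3 (hardness): We use the set system of Fact 1 twice, once across periods and once within each period.

The periods are the pairs $t=(i,b)\in[k]\times\mathbb Z_D$. Each $\mathcal U_t$ is a cluster with $L$ slots per session, and $K=DL$. There are $D^2L$ contents $v=(c,d,l)\in\mathbb Z_D\times\mathbb Z_D\times[L]$, with
$$
f_v(S)=(\mu\times\mu)\Big(\bigcup_{t=(i,b)}A_{i,b+c}\times B_d(S\cap\mathcal U_t)\Big).\tag{9}
$$

*YES case.* In period $(i,b)$, select the $DL$ contents with $c=\pi(i)-b$, and show $(c,d,l)$ in $S^d$. Each session shows exactly $L$ contents. Every content covers $\Omega\times\Omega$, so $\mathrm{OPT}=D^2L$.

*NO case.* For a feasible plan, put
$$\beta_v=\frac1k\sum_t\mu(B_d(S_v\cap\mathcal U_t)).$$
For $o\in\Omega$, let $M(o)$ count the periods $t$ with $o\in B_d(S_v\cap\mathcal U_t)$. Its mean under $\mu$ is $k\beta_v$. The section of the union in (9) at second coordinate $o$ is a union of $M(o)$ sets of the system, so it has measure at most $1-e^{-M(o)/k}+\epsilon$. By Jensen's inequality,
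$$
f_v(S_v)\le1-e^{-\beta_v}+\epsilon.\tag{10}
$$
Summing (7) over the $kD$ periods gives
$$
\sum_v\beta_v\le D^2L(\rho+\epsilon).\tag{11}
$$
By concavity, the total reward is at most $D^2L(1-e^{-\rho-\epsilon}+\epsilon)$. Since $\epsilon$ is arbitrary, the claim follows. □

Proof of Theorem 4 (hardness): Let $J=\lceil1/\epsilon\rceil$. Run $J$ consecutive *stages*, each a fresh copy of the periods and sessions above. Take $J$ *cohorts*, each a copy of the $D^2L$ contents, and keep $K=DL$.

Order the cohorts uniformly at random. The cohort in position $j$ is *live* in stages $1,\dots,j$. Its rewards are given by (9), with the union taken over the periods of those stages.

*YES case.* Assigning stage $j$ to the cohort in position $j$ gives $\mathrm{OPT}=JD^2L$ for every order.

*NO case.* Define $\beta_v$ as before, summing only over stages in which $v$ is live. Inequality (10) still holds, and (11) bounds the contribution of each stage to $\sum_v\beta_v$.

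Everything the policy can observe through stage $i$ depends on the order only through its first $i-1$ positions. Given those positions and the policy's random bits, the cohort in position $j\ge i$ is uniform among the $J-i+1$ live cohorts. Hence, for $j<J$, the expected average of $\beta_v$ in that cohort is at most
$$
(\rho+\epsilon)\sum_{i=1}^j\frac1{J-i+1}\le(\rho+\epsilon)\ln\frac J{J-j}.
$$
By (10) and concavity, its expected average reward is at most $1-(1-j/J)^{\rho+\epsilon}+\epsilon$. This bound is trivial for $j=J$. Averaging over $j$, the policy's expected reward divided by $JD^2L$ is at most
$$
1-\int_0^1(1-a)^{\rho+\epsilon}\,da+\frac1J+\epsilon\le\frac{\rho+\epsilon}{1+\rho+\epsilon}+2\epsilon .
$$

Suppose that a polynomial-time policy had a ratio exceeding $\rho/(1+\rho)$ by a constant. For small $\epsilon$, its normalized expected reward would differ by a constant between the YES and NO cases. The normalized reward lies in $[0,1]$, so repeated simulation would distinguish the cases with bounded error. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. □
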